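# Resistance Distance Embeds into Random Trees with Constant Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance distance (RD) measures the similarity of vertices and underlies methods for clustering, link prediction and routing. Individual RD values can now be estimated quickly, but much less is known about the metric they form. We prove that this metric is, up to an absolute constant, an average of trees. For every connected weighted graph there is a random tree on its vertices that never shortens a resistance distance and stretches each one by a factor $O(1)$ in expectation. The constant does not depend on the size of the graph, its weights or its condition number. The best previous bound we know is the $O(\log n)$ that holds for all metrics, which is tight for shortest paths even in series-parallel graphs. The proof combines two constructions, Coalescing Descent and Recursive Skeleton, and gives a polynomial-time algorithm. Consequences under RD include constant-factor algorithms for buy-at-bulk network design, online Steiner forest and the a priori traveling salesman problem, and a constant-distortion embedding of earthmover distance into $\ell_1$.

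## 1 Introduction

The resistance distance $r(u,v)$ is the voltage needed to drive a unit current from $u$ to $v$ when the edges of a graph are resistors. It is proportional to the commute time of the random walk, and it is small when many short paths join the two vertices. For this reason it is widely used in place of shortest-path distance in graph data analysis.

Most algorithmic work asks for the value of $r$ on given pairs. Yang, Lin, Li, Liao and Wang [1] used Lanczos methods to weaken the dependence of this task on the condition number $\kappa$, and asked for matching bounds. Cui, Wei and Yang [2] have since determined the query complexity up to logarithmic factors. The sketch of Spielman and Srivastava [3] answers all pair queries after nearly linear preprocessing.

Applications, however, use many distances together. They connect terminals, order visits or compare distributions. Such problems are easy on a tree, and the standard way to solve them in another metric is to replace it by a random dominating tree [4, 5]. This loses a factor $O(\log n)$, and the loss cannot be avoided for shortest paths in expanders, grids or series-parallel graphs [4, 6, 7]. The question of this paper is therefore: *how much is lost when the resistance distance of an arbitrary graph is replaced by a random tree?* The answer is a constant.

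**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For every connected graph with positive edge weights there is a distribution over trees $T$ on its vertex set, in which each tree edge $xy$ has length $r(x,y)$, such that for all vertices $u,v$,*
$$d_T(u,v)\ge r(u,v)\ \text{ always},\qquad \mathbb E\, d_T(u,v)\le C\,r(u,v).$$
*If the ratio of the edge weights is $n^{O(1)}$, such a distribution can be computed in expected polynomial time.*

The tree edges need not be edges of the graph, and Section 5 shows that this freedom is necessary. Table 1 compares the theorem with earlier results.

**Table 1.** Expected distortion of embeddings into random dominating trees.

| Metric | Graphs | Distortion |
|---|---|---|
| Shortest path | all | $\Theta(\log n)$ [4, 5] |
| Shortest path | planar, series-parallel | $\Theta(\log n)$ [5, 7] |
| Shortest path | bounded outerplanarity or pathwidth | $O(1)$ [7, 8, 9] |
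| Resistance | all | $O(\log n)$ [5] |
| **Resistance** | **all** | $\mathbf{O(1)}$ (Theorem 1.1) |
| Resistance | cycles | at least $2-2/n$ (Section 5) |

A hierarchical partition pays once at every distance scale, which is the source of the logarithm. We avoid this by separating two situations. Where paths become longer when viewed at a finer resolution, the payments form a geometric series. Where they do not, the paths are nearly geodesic. Geodesics in an electrical network cannot run in parallel, because parallel routes lower the resistance. They must merge like the branches of a tree, and all their scales can be handled in one step. Section 3 gives this step, and Section 4 combines the two situations through a potential function.

## 2 Preliminaries

### 2.1 Notations and Concepts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n$ vertices, conductances $c_e>0$ and Laplacian $\mathbf L$. The resistance distance
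$$r(u,v)=(\mathbf e_u-\mathbf e_v)^T\mathbf L^\dagger(\mathbf e_u-\mathbf e_v)$$
is a metric. Diameters, closed balls $B(u,\rho)$ and distances to sets refer to $r$. We write $a_+=\max\{a,0\}$. For a base vertex $o$, put
$$\langle x,y\rangle_o=\tfrac12\big(r(o,x)+r(o,y)-r(x,y)\big).$$
Moving the base from $o$ to $o'$ changes this number by at most $r(o,o')$. It equals the Green function grounded at $o$, that is, the voltage at $y$ when a unit current enters at $x$ and leaves at $o$.

**Fact 2.1** (see [10, Chapter 2]).

1. $0\le\langle x,y\rangle_o\le\min\{r(o,x),r(o,y)\}$.
2. *A nonnegative combination of the functions $\langle x,\cdot\rangle_o$, for $x$ in a nonempty set $S$, attains its maximum on $S$.*
3. $\langle x,y\rangle_o\,\langle y,z\rangle_o\le\langle x,z\rangle_o\; r(o,y)$.

Part 2 is the maximum principle. For part 3, let $p$ be the probability that the walk from $x$ reaches $y$ before $o$. Then $\langle x,y\rangle_o=p\,r(o,y)$ and $\langle x,z\rangle_o\ge p\langle y,z\rangle_o$. The same facts hold for the entries of $(\mathbf L+\mathbf M)^{-1}$ when $\mathbf M\ne0$ is a nonnegative diagonal matrix, since this is a Green function grounded at an added vertex.

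**Definition 2.2.** An *$r$-tree over $X\subseteq\mathcal V$* is a tree whose nodes are labeled by vertices. Each edge has length equal to the RD between the labels of its ends. Each $x\in X$ is identified with one designated node labeled $x$.

By the triangle inequality, every $r$-tree satisfies $d_T\ge r$ on $X$. Only upper bounds will need proof.

### 2.2 Existing Methods and Their Defects

**Hierarchical partitions** [4, 5] produce ultrametrics. On a path, where RD is the line metric, every distribution over dominating ultrametrics has distortion $\Omega(\log n)$. Better partitions alone therefore cannot prove Theorem 1.1.

**Spanning trees of the graph** are exact on a path. On a square grid, where every edge has RD $\Theta(1)$, they have average stretch $\Omega(\log n)$ [6].

**Embeddings into normed spaces** do not suffice either. RD is a squared Euclidean distance, and the spanning two-forest formula shows that it is an $\ell_1$ metric. The shortest-path metric of the grid has both properties and still needs distortion $\Omega(\log n)$.

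### 2.3 Random Partitions

Both constructions use the following two lemmas. Put $\beta=2400$. All proofs are in Appendix A.

**Lemma 2.3.** *For every $\rho>0$ one can sample, in expected polynomial time, a partition of $\mathcal V$ into clusters of diameter at most $\beta\rho$ such that each ball $B(u,\rho)$ lies in one cluster with probability at least $1/2$.*

**Lemma 2.4.** *Let $d$ be a pseudometric on $Y\subseteq\mathcal V$ such that $d(x,y)\le\rho$ implies $r(x,y)\le2\rho$. There is a random partition of $Y$ into clusters of diameter at most $2\beta\rho$ that separates each pair $u,v$ with probability at most $2d(u,v)/\rho$.*

## 3 A Novel Coalescing Descent Method

We first embed sets whose points can move almost straight toward a root at every relevant scale. Fix a root $o$, and write $H(x)=r(o,x)$ and $\langle x,y\rangle=\langle x,y\rangle_o$. Let $\varepsilon\le1/100$ be a small absolute constant, fixed in the proof of Theorem 3.4.

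**Definition 3.1.** A vertex $x$ *descends at depth $a>0$* if some $y\in\mathcal V$ satisfies
$$H(y)\le H(x)-a\qquad\text{and}\qquad r(x,y)\le(1+\varepsilon^2)a.$$
A set $Z$ is *$s$-radial* if each $z\in Z$ descends at every depth $a$ with $\varepsilon^2\,r(z,Z\setminus\{z\})\le a\le s$. Singletons are $s$-radial.

Let $Z$ be $s$-radial. The *age* of $z\in Z$ at height $h$ is $a=H(z)-h$. For $0\le a\le s$ we fix a *projection* $p_h(z)$. It is $z$ itself if $a<\varepsilon^2 r(z,Z\setminus\{z\})$, and otherwise a vertex witnessing descent at depth $a$.

The next two lemmas say that projections merge where they would in a tree, and that errors along a chain stay small.

**Lemma 3.2.** *Let $x,x'\in Z$ have ages in $[0,S]$ at height $h$, where $S\le s$. Put $p=p_h(x)$ and $p'=p_h(x')$.*

*(a) $\langle x,x'\rangle\ge h-\frac12r(p,p')-\varepsilon^2S$.*

*(b) If also $r(x,x')\le S$, then $r(p,p')\le2(h-\langle x,x'\rangle)_++3\varepsilon S$.*

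**Lemma 3.3.** *If $x_0,\dots,x_k\in Z$, $k\ge1$, and $\sum_ir(x_{i-1},x_i)\le\Lambda\le s$, then*
$$\langle x_0,x_k\rangle\ge\min_i\langle x_{i-1},x_i\rangle-16\varepsilon\Lambda .$$

Algorithm 1 sweeps downward through the heights. Let $t_0$ be the largest power of two that is at most $1/32$ of the smallest distance between distinct points of $Z$. The *levels* $h_1>\dots>h_N$ are the nonzero multiples of $t_0$ in $[\min_ZH-s,\ \max_ZH]$. The *scale* of a level $h$ is the power of two $t$ for which $h/t$ is an odd integer.

> **Algorithm 1: Coalescing Descent$(Z,o,s)$.** If $|Z|=1$, return a single node. Otherwise:
>
> 1. Create nodes $(z,i)$, labeled $z$, for $z\in Z$ and $0\le i\le N$. Designate $(z,0)$ for $z$.
> 2. For $i=1,\dots,N$, let $h=h_i$ have scale $t$, and initialize $\phi_i$ as the identity on $Z$. If $32t\le s$, do the following.
>    - Draw a fresh partition of $\mathcal V$ into clusters of diameter at most $t/32$, using Lemma 2.4 with $d=r$.
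>    - The *candidates* are the points of $Z$ with age in $[0,32t]$. Group them by the cluster containing $p_h(z)$. In each group choose a *leader* of smallest age.
>    - For each $z$ with age in $[t,32t]$, set $\phi_i(z)$ to the leader of its group.
> 3. Join $(z,i-1)$ to $(\phi_i(z),i)$ for all $z$ and $i$. Join all nodes $(z,N)$ to one new node labeled by a point of $Z$.

**Theorem 3.4.** *Let $Z$ be $s$-radial and let $D\ge\max\{s,\operatorname{diam}Z\}$. Algorithm 1 returns an $r$-tree over $Z$ of diameter $O(D)$ such that $\mathbb E\,d_T(u,v)\le O(D/s)\,r(u,v)$ for all $u,v\in Z$.*

The bound does not depend on how many scales lie below $s$.

## 4 A Novel Recursive Skeleton Method

### 4.1 The Recursive Skeleton Algorithm

By the minimax theorem it is enough to find one good tree for each system of nonnegative weights $w_{uv}$ on pairs. Fix such weights, and put
$$\operatorname{mass}(X)=\sum_{\{u,v\}\subseteq X}w_{uv}\,r(u,v).$$
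Our potential measures the part of this mass that is visible at a given resolution.

**Definition 4.1.** For $f:X\to\mathbb R_{\ge0}$, the *visible mass* $\Phi(X,f)$ is the minimum of $\sum_{\{u,v\}\subseteq X}w_{uv}d(u,v)$ over pseudometrics $d$ on $X$ satisfying
$$d(x,y)\ge r(x,y)-f(x)-f(y)\qquad\text{for all }x,y\in X.$$

This is a linear program. We use the absolute constants
$$\theta=\frac{\varepsilon^4}{10},\qquad K_1=\frac{400}{\varepsilon^2},\qquad K_2=300\beta K_1,\qquad \gamma=\frac1{22K_2},\qquad \delta=\frac{\gamma\theta}{160\beta}.$$
For a set $X$ with at least two points, write
$$D=\operatorname{diam}X,\qquad s=\delta D,\qquad \ell_1=K_1s,\qquad \ell_2=K_2s,\qquad \Phi(X)=\Phi(X,s).$$
For a singleton, $\Phi(X)=0$. Fix an arbitrary reference vertex $o^*$.

Algorithm 2 selects a *skeleton* $Z\subseteq X$ that consists of well-separated radial sets. Each cluster chooses its root among the few directions that carry much of the current toward $o^*$.

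> **Algorithm 2: Skeleton$(X)$.**
>
> 1. Draw a partition from Lemma 2.3 with $\rho=3\ell_1$. Perform steps 2–4 in each cluster $Q$.
> 2. Fix $q\in Q$ and let $A_Q=\{y\in\mathcal V: r(q,y)\le1.1\ell_2,\ \langle y,o^*\rangle_q\ge0.4\ell_2\}$. Take a maximal $O_Q\subseteq A_Q$ whose distinct members satisfy $\langle y,y'\rangle_q<0.1\ell_2$. Choose the root $o_Q$ uniformly from $O_Q$, or put $o_Q=o^*$ if $O_Q$ is empty.
> 3. Let $Q^\circ=\{x\in X:B(x,s)\subseteq Q\}$. For $x\in Q^\circ$, let $\sigma(x)$ be the supremum of the depths $a\in(0,s]$ at which $x$ does not descend toward $o_Q$.
> 4. Scan $Q^\circ$ in nondecreasing order of $\sigma$. Add $x$ to $Z_Q$ if its distance from every point already in $Z_Q$ exceeds $\sigma(x)/\varepsilon^2$.
> 5. Let $Z$ be the union of the *parts* $Z_Q$. While some $x\in X$ has $r(x,Z)>s$, add $\{x\}$ as a new part.

Here $\sigma(x)>0$, because $\mathcal V$ is finite. Put $\tau(x)=r(x,Z)$. The set $X$ is next divided into cells that are small compared with their distance to the skeleton.

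**Lemma 4.2.** *Let $d$ be feasible for $\Phi(X,\delta\tau)$. There is a random partition of $X$ into cells $W$ such that $\operatorname{diam}W\le\theta\tau(x)$ for every $x\in W$, and*
$$(\tau(u)+\tau(v))\,\Pr[u,v\text{ are separated}]\le\frac{40\beta}{\theta}\,d(u,v).$$

> **Algorithm 3: Embed$(X)$.** If $|X|=1$, return a single node. Otherwise:
>
> 1. Draw $Z$ by Algorithm 2.
> 2. Run Algorithm 1 on each part of $Z$. Join one node of each resulting tree to a new node labeled by a point of $Z$. Call this tree $T_Z$.
> 3. Compute an optimal pseudometric $d_Z$ for $\Phi(X,\delta\tau)$. Independently of step 2, draw cells by Lemma 4.2 with $d=d_Z$.
> 4. For each cell $W$, run Embed$(W)$. Join one point $x_W\in W$ of its tree to the node of $T_Z$ designated for a nearest point $z_W\in Z$.

**A running example.** On a long unweighted path, a vertex far from the root descends at every depth between $\varepsilon^{-2}$ and $s$. Inside a cluster with such a root, the skeleton has constant spacing, and the remaining cells have constant size. One call therefore passes from scale $n$ to scale $O(1)$ there. A hierarchical partition would have paid at each of the $\Theta(\log n)$ scales in between.

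### 4.2 Analysis of the Recursive Skeleton Algorithm

The analysis bounds the cost of one call, and then shows that the visible mass grows from a call to its children. For one call, put
$$\Phi'=\Phi(X,\delta\tau),\qquad F=\sum_{\{u,v\}\text{ in different cells}}w_{uv}\,r(u,v).$$
Thus $F$ is the mass that leaves the recursion at this call.

**Lemma 4.3 (Cost).** *Algorithm 3 returns an $r$-tree over $X$ of diameter $O(D)$. There is an absolute constant $C_0$ such that*
$$\mathbb E\sum_{\{u,v\}\text{ in different cells}}w_{uv}\,d_T(u,v)\le C_0\,\mathbb E\,\Phi' .$$

**Lemma 4.4 (Growth).** $\ \mathbb E\,\Phi'+10\,\mathbb E F\ge(1+\gamma)\,\Phi(X)$.

**Lemma 4.5 (Inheritance).** $\ \mathbb E\sum_W\Phi(W)\ge(1-\gamma/4)\,\mathbb E\,\Phi'-\mathbb EF$.

**Theorem 4.6.** *With $C_1=4C_0/\gamma$, the tree returned by Embed$(X)$ satisfies*
$$\mathbb E\sum_{\{u,v\}\subseteq X}w_{uv}\,d_T(u,v)\le 11C_1\operatorname{mass}(X)-C_1\Phi(X).$$

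**Understanding the theoretical result.** A call pays only for visible mass. From one generation of calls to the next, the visible mass grows by a fixed factor, except for mass that leaves the recursion. It never exceeds the true mass. The payments therefore behave like a geometric series, however deep the recursion is. Appendix A.11 derives Theorem 1.1 from Theorem 4.6.

## 5 Lower Bounds

The following limitations show that the form of Theorem 1.1 cannot be improved much. Parts (b) and (c) follow directly from known bounds for shortest paths.

**Proposition 5.1.**

*(a) On the $n$-cycle, the constant in Theorem 1.1 is at least $2-2/n$.*

*(b) On the $n$-cycle, every distribution with constant distortion uses $\Omega(n)$ trees.*

*(c) If the trees must be subgraphs of $\mathcal G$, the $n$-vertex square grid requires distortion $\Omega(\log n)$.*

## 6 Case Study: Network Design and Transport under RD

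Theorem 1.1 can be inserted into the standard reductions to trees [11, 12, 13].

In *uniform buy-at-bulk network design*, given demands are routed along paths in the complete graph on $\mathcal V$. A link $xy$ carrying load $b$ costs $r(x,y)f(b)$, where $f$ is concave and nondecreasing with $f(0)=0$. Steiner forest is the case $f(b)=\mathbf 1_{b>0}$.

**Corollary 6.1.** *Let $T$ be drawn as in Theorem 1.1.*

*(a) For every set of demands and every such $f$, routing along $T$ has expected cost at most $C$ times the optimum. In particular, online Steiner forest under RD has an $O(1)$-competitive randomized algorithm against an oblivious adversary.*

*(b) For every $S\subseteq\mathcal V$, visiting $S$ in a fixed depth-first order of $T$ gives a tour of expected length at most $C$ times the optimum.*

*(c) The earthmover distance with ground metric $r$ embeds linearly into $\ell_1$ with distortion at most $C$.*

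*(d) Some tree on $\mathcal V$ with $d_T\ge r$ satisfies $\sum_{uv\in\mathcal E}c_{uv}\,d_T(u,v)\le C(n-1)$.*

Shortest-path metrics behave differently. Online Steiner tree has competitive ratio $\Omega(\log n)$ [14], and uniform buy-at-bulk has no constant-factor approximation under standard complexity assumptions [15]. Earthmover distance on the planar grid has no constant-distortion embedding into $\ell_1$ [16].

## 7 Related Work

**RD computation and decomposition.** Besides the estimation algorithms [1, 2, 3], recent work maintains RD under edge insertions [17]. Alev, Anari, Lau and Oveis Gharan [18] showed that deleting a small constant fraction of the edge weight leaves components of small resistance diameter, without the logarithmic loss that shortest paths incur. Peng, Sachdeva, Zhang and Zhao [19] sharpened this and constructed nested partitions. These results control the total weight of cut graph edges. Theorem 1.1 controls every pair of vertices across all scales.

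**Tree embeddings.** Constant distortion was known for the restricted classes in Table 1. The closest work in method is by Gartland [20]. He embeds snowflakes of spaces of finite Nagata dimension into random ultrametrics, and suitable Gromov hyperbolic spaces into random trees. These two cases resemble the two situations in our proof, which a resistance metric can mix across locations and scales.

**Borrowed techniques.** Lemmas 2.4 and 4.2 adapt the random partition and Whitney extension methods of Lee and Naor [21]. Lemma 2.3 uses the correlated sampling of Kleinberg and Tardos [22], and its algorithmic form follows Krauthgamer and Roughgarden [23]. The bisection in Lemma 3.3 is the one used in Gromov's tree approximation [24]. Stopping at the first scale where straightness fails is in the spirit of corona decompositions [25]. The passage from weighted instances to a distribution follows [6, 26].

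## 8 Conclusion

The resistance distance of every graph embeds into random dominating trees with constant expected distortion. This removes the logarithmic loss from tree-based algorithms under RD. The result is theoretical. The constant obtained here is very large, and the construction solves linear programs. We leave open the best constant, which is at least $2$, and whether the trees can be sampled in nearly linear time.

## References

1. Y. Yang, L. Lin, R.-H. Li, M. Liao, G. Wang. Theoretically and practically efficient resistance distance computation on large graphs. arXiv:2601.11159.
2. G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
3. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
4. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
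5. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
6. N. Alon, R. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.
7. A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 2004.
8. C. Chekuri, A. Gupta, I. Newman, Y. Rabinovich, A. Sinclair. Embedding $k$-outerplanar graphs into $\ell_1$. *SIAM J. Discrete Math.*, 2006.
9. J. Lee, A. Sidiropoulos. Pathwidth, trees, and random embeddings. *Combinatorica*, 2013.
10. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.
11. B. Awerbuch, Y. Azar. Buy-at-bulk network design. FOCS 1997.
12. F. Schalekamp, D. Shmoys. Algorithms for the universal and a priori TSP. *Oper. Res. Lett.*, 2008.
13. M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
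14. M. Imase, B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.
15. M. Andrews. Hardness of buy-at-bulk network design. FOCS 2004.
16. A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
17. G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247.
18. V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. ITCS 2018.
19. R. Peng, S. Sachdeva, P. Zhang, Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.
20. C. Gartland. Hyperbolic metric spaces and stochastic embeddings. *Forum Math. Sigma*, 2025.
21. J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005; and Metric decomposition, smooth measures, and clustering, manuscript.
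22. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
23. R. Krauthgamer, T. Roughgarden. Metric clustering via consistent labeling. *Theory Comput.*, 2011.
24. M. Gromov. Hyperbolic groups. In *Essays in Group Theory*, 1987.
25. G. David, S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.
26. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.
27. A. Gupta. Steiner points in tree metrics don't (really) help. SODA 2001.
28. Y. Rabinovich, R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete Comput. Geom.*, 1998.

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

We use *correlated sampling*. Given nonzero functions $\nu_v:\mathcal V\to[0,1]$, draw independent uniform pairs $(a,\xi)\in\mathcal V\times[0,1]$. Assign $v$ to the first draw with $\xi<\nu_v(a)$. All points of a set $B$ receive the same draw with probability
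$$\sum_a\min_{v\in B}\nu_v(a)\Big/\sum_a\max_{v\in B}\nu_v(a).\tag{1}$$

We first prove existence with diameter $600\rho$. Rescale the conductances so that $\rho=1/50$.

**Step 1: bands.** Fix a vertex $o$ and let $\Gamma=(\mathbf L+\mathbf e_o\mathbf e_o^T)^{-1}$, so that $\Gamma(u,v)=1+\langle u,v\rangle_o$. Divide $\mathcal V$ into bands according to $\Gamma(u,u)$, using intervals of length $1/5$ with a uniform random shift. A ball of radius $\rho$ is split with probability at most $10\rho$. Consider a nonempty band $Y$, on which $\Gamma(u,u)\in(\lambda-1/5,\lambda]$. Note that $\lambda\ge1$.

**Step 2: grounding the band evenly.** Let $\mathbf N$ maximize $\log\det(\Gamma^{-1}+\mathbf N)-\operatorname{tr}\mathbf N$ over nonnegative diagonal matrices supported on $Y$. A maximizer exists because the objective tends to $-\infty$ as the trace grows. Put $K=(\Gamma^{-1}+\mathbf N)^{-1}$. Optimality gives $K(u,u)\le1$ on $Y$, with equality on the support $S$ of $\mathbf N$.

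The matrix $\Delta=\Gamma-K=\Gamma\mathbf NK$ is positive semidefinite. Its diagonal is at most $\lambda-1$ on $S$, and hence so are its entries on $S\times S$. Each column of $\Delta$ is a nonnegative combination of the columns of $\Gamma$ indexed by $S$. Fact 2.1(2), applied in each variable, shows that every entry of $\Delta$ is at most $\lambda-1$. This also holds when $S$ is empty. Therefore
$$4/5\le K(u,u)\le1\qquad(u\in Y).$$

**Step 3: a distribution near each point.** Let $\mathbf M=\mathbf e_o\mathbf e_o^T+\mathbf N$ and $\mu_u(a)=K(u,a)\mathbf M_{aa}$. Since $(\mathbf L+\mathbf M)\mathbf 1=\mathbf M\mathbf 1$, each $\mu_u$ is a probability distribution. Together with the diagonal of $\Delta=\Gamma\mathbf NK$, this gives, for $u\in Y$,
$$\sum_aK(u,a)\mathbf N_{aa}\big(\Gamma(u,u)-\Gamma(u,a)\big)+K(u,o)\Gamma(u,u)=K(u,u)\le1 .$$
We have $r(u,a)\le2(\Gamma(u,u)-\Gamma(u,a))+1/5$ for $a\in Y$, and $r(u,o)\le\Gamma(u,u)$. Hence $\sum_a\mu_u(a)r(u,a)\le3$.

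Now let $u,v\in Y$ with $r(u,v)\le\rho$. Since $K\preceq\Gamma$, we have $K(u,u)+K(v,v)-2K(u,v)\le\rho$. Fact 2.1(1) gives $K(u,v)\ge K(u,u)-\rho$. Fact 2.1(3) then gives $\mu_v\ge(1-\frac54\rho)\mu_u$. By symmetry, $|\mu_v-\mu_u|\le2\rho\mu_u$ pointwise.

**Step 4: rounding.** In each band apply correlated sampling to $\nu_v(a)=\mu_v(a)(1-r(v,a)/6)_+$. The clusters have diameter at most $12=600\rho$. By Step 3, $\sum_a\nu_u(a)\ge1/2$, and $|\nu_v-\nu_u|\le3\rho\mu_u$ for $v\in B(u,\rho)\cap Y$. By (1), this set is split with probability at most $12\rho$. The total failure probability is at most $22\rho<1/2$.

**Step 5: efficient sampling.** For any $\rho$, find by linear programming probability vectors $\pi_u$ supported on $B(u,1200\rho)$ such that
$$\sum_a\min_{v\in B(u,2\rho)}\pi_v(a)\ge1/2\qquad\text{for all }u.$$
They exist: take the partition above for radius $2\rho$, and let $\pi_u$ be the law of the first vertex of the cluster of $u$ in a fixed order. Apply correlated sampling to $\nu_v=\min_{x\in B(v,\rho)}\pi_x$. For $v\in B(u,\rho)$ we have $\min_{x\in B(u,2\rho)}\pi_x\le\nu_v\le\pi_u$, so (1) is at least $1/2$. The clusters have diameter at most $2400\rho$. ∎

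### A.2 Proof of Lemma 2.4

Repeat the following until every point is assigned. Draw a partition $P$ from Lemma 2.3 with radius $2\rho$, and a uniform $\xi\in[0,\rho]$. Within each cluster of $P$, the unassigned points $x\in Y$ with $d(x,Y\setminus P(x))>\xi$ form a new cluster.

A point is assigned whenever $B(x,2\rho)\subseteq P(x)$, so it is assigned with probability at least $1/2$ in each round. If $P(u)=P(v)$, the thresholds of $u$ and $v$ differ by at most $d(u,v)$. Otherwise both thresholds are at most $d(u,v)$. So a round separates an unassigned pair with probability at most $d(u,v)/\rho$. Summing over the rounds gives $2d(u,v)/\rho$. ∎

### A.3 Proof of Lemma 3.2

Put $e=\varepsilon^2S$. In both cases of the definition of a projection,
$$r(x,p)\le H(x)-h+e,\qquad \langle x,o\rangle_p=H(p)-\langle x,p\rangle\le e/2,\tag{2}$$
and the same holds for $x',p'$. The triangle inequality gives $r(x,x')\le H(x)+H(x')-2h+2e+r(p,p')$, which is (a).

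For (b) we may assume $x\ne x'$. Both points are then within distance $S$ of another point of $Z$, so $|H(p)-h|\le e$ and $|H(p')-h|\le e$. Put
$$\lambda=(h-\langle x,x'\rangle)_+,\qquad b=\langle x,o\rangle_{p'}=H(p')-\langle x,p'\rangle\ge0 .$$
Using $\langle x',p'\rangle\le H(p')$, we get
$$\langle x',x\rangle_{p'}=\langle x,x'\rangle-\langle x,p'\rangle-\langle x',p'\rangle+H(p')\ge b-\lambda-e .$$
Fact 2.1(3) with base $p'$, together with (2), gives
$$(b-\lambda-e)\,b\le\langle x',o\rangle_{p'}\;r(p',x)\le\tfrac e2\cdot3S .$$
Hence $b\le\lambda+e+\frac54\varepsilon S$. By Fact 2.1(2),
$$\langle p,x\rangle+\langle p',x\rangle\le\max\{H(p),H(p')\}+\langle p,p'\rangle .$$
So $\langle p,p'\rangle\ge\min\{H(p),H(p')\}-e/2-b$. It follows that
$$r(p,p')\le|H(p)-H(p')|+e+2b\le2\lambda+5e+\tfrac52\varepsilon S\le2\lambda+3\varepsilon S.\qquad∎$$

### A.4 Proof of Lemma 3.3

First let $x,y,z\in Z$ satisfy $r(x,y)+r(y,z)\le\Lambda$, and put $h=\min\{\langle x,y\rangle,\langle y,z\rangle\}$. All three ages at $h$ lie in $[0,\Lambda]$. Two uses of Lemma 3.2(b) give $r(p_h(x),p_h(z))\le6\varepsilon\Lambda$. Lemma 3.2(a) then gives
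$$\langle x,z\rangle\ge\min\{\langle x,y\rangle,\langle y,z\rangle\}-4\varepsilon\Lambda.\tag{3}$$

Now induct on $k$, and let $\mu=\min_i\langle x_{i-1},x_i\rangle$. Choose $j$ so that the chains $x_0,\dots,x_{j-1}$ and $x_j,\dots,x_k$ each have length at most $\Lambda/2$. Both $\langle x_0,x_{j-1}\rangle$ and $\langle x_j,x_k\rangle$ are at least $\mu-8\varepsilon\Lambda$. This follows by induction, or from Fact 2.1(1) for a chain with one point. Apply (3) to $(x_0,x_{j-1},x_j)$ and then to $(x_0,x_j,x_k)$. ∎

### A.5 Proof of Theorem 3.4

The *walker* of $z$ follows the tree edges from $(z,0)$. Its *owner* is the label of its current node. The walker *moves* at a level of scale $t$ if $32t\le s$ and its owner has age in $[t,32t]$. The height $H$ of the owner never increases.

If $z,z'$ are in one group at a level $h$ of scale $t$, then (2) and Lemma 3.2(a) with $S=32t$ give
$$r(z,z')\le65t,\qquad\langle z,z'\rangle\ge h-t/32.\tag{4}$$

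**Step 1: length of a walk.** Distinct levels of scales $t',t$ differ by at least $\min\{t',t\}$. Suppose that a move of scale $t$ is the next one after a move of scale $t'$, and that their levels differ by $g$. The age at the second move is at most $32t'+g$, and it is at least $t$. Whichever of $t,t'$ is smaller, we get $t\le33g$.

Suppose a walker has owner $z$ at some moment. If its next move is at level $h'$, that move has scale at most $H(z)-h'$. Summing the scales and using (4), the distance it travels from that moment down to and including height $h\le H(z)$ is at most
$$65\cdot33\,(H(z)-h)\le2200\,(H(z)-h).\tag{5}$$
This applies from every node. So the tree has diameter $O(D)$.

**Step 2: states.** Follow the walkers of $u$ and $v$. Say that they are *in state $(h,S)$*, where $S$ is a power of two, if exactly the levels at or above $h$ have been processed and their owners $x,x'$ satisfy
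$$H(x),H(x')\le h+S,\qquad\langle x,x'\rangle\ge h-S .$$
Then $r(x,x')\le4S$. Initially they are in a state with $h=\max\{H(u),H(v)\}$ and $S=S_0\in[r(u,v),2r(u,v))$.

Stop if $x=x'$ or if $\Lambda:=14000S$ exceeds $s$. Otherwise put $t=S/8$. Since $x\ne x'$, we have $t\ge t_0$. Choose an odd multiple $h^*$ of $t$ in $[h-2S,h-S]$. As $0\le H(x)-h^*\le3S\le s$, it is a level. An *epoch* consists of processing the levels down to and including $h^*$.

**Step 3: the projections are close.** Every owner during the epoch has height in $[h^*,h^*+3S]$, and $3S<32t\le s$. By (5), the successive owners of the two walkers, joined through the pair $x,x'$, form a chain of length at most $2\cdot6600S+4S\le\Lambda$.

A move of this epoch at a level $h'>h^*$ has scale $t'\le3S<32t$. Thus $h'-h^*\ge\min\{t',t\}\ge t'/32$. By (4), its old and new owners have product at least $h^*$. Also $\langle x,x'\rangle\ge h^*$.

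Let $y,y'$ be the owners just before level $h^*$. Both are candidates there. Lemma 3.3 gives $\langle y,y'\rangle\ge h^*-16\varepsilon\Lambda$, and Lemma 3.2(b) gives
$$r(p_{h^*}(y),p_{h^*}(y'))\le35\varepsilon\Lambda .$$
The partition at level $h^*$ is independent of the past. By Lemma 2.4 with $\rho=t/(64\beta)$, it puts $y,y'$ in different groups with probability at most $128\beta\cdot35\varepsilon\Lambda/t$. The ratio $\Lambda/t$ is an absolute constant. We fix $\varepsilon$ so that this bound is at most $1/100$.

**Step 4: the next state.** There are three outcomes.

- The points $y,y'$ are in one group and both have age at least $t$. Then the walkers meet at the leader.
- They are in one group and one has age less than $t$. Then so does the leader. After this level both owners lie in that group and have age less than $t$. By (4), the walkers are in state $(h^*,S/8)$.
- They are in different groups. By (4) and Lemma 3.3, the new owners have product at least $h^*-t/32-16\varepsilon\Lambda\ge h^*-S$. The walkers are in state $(h^*,4S)$.

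Let $S_0,S_1,\dots$ be the successive values of $S$, continued by zeros after the process stops. Then
$$\mathbb E[S_{i+1}\mid\text{past}]\le\big(\tfrac18+\tfrac4{100}\big)S_i\le S_i/2 .$$
Epoch $i$ contributes at most $14000S_i$ to $d_T(u,v)$. If the process stops because $14000S_i>s$, the remaining distance is $O(D)=O(D/s)S_i$. Hence
$$\mathbb E\,d_T(u,v)\le O(D/s)\sum_i\mathbb ES_i=O(D/s)\,r(u,v).\qquad∎$$

### A.6 Proof of Lemma 4.2

Let $\tau'(x)=\min_{y\in X}(\tau(y)+d(x,y))$. This function is $1$-Lipschitz for $d$, and $\tau'\le\tau$. Feasibility of $d$ gives $(1-\delta)\tau(x)\le(1+\delta)\tau(y)+d(x,y)$ for all $y$, so $\tau\le2\tau'$.

Make each point of $Z$ a cell. Draw $U$ uniformly from $[0,1]$, and divide the other points into layers $\{t\le\tau'<2t\}$, where $t=2^{j+U}$ and $j\in\mathbb Z$. In such a layer put $\rho=\theta t/(2\beta)$. There $r\le d+8\delta t\le d+\rho$, so Lemma 2.4 applies. It gives cells of diameter at most $\theta t$, which is at most $\theta\tau(x)$ for each member $x$.

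Suppose $\tau'(u)\ge\tau'(v)$, so that $\tau(u)+\tau(v)\le4\tau'(u)$. If $d(u,v)\ge\tau'(u)/2$, the claim is immediate. Otherwise the layers differ with probability at most $\log_2(\tau'(u)/\tau'(v))\le3d(u,v)/\tau'(u)$. Within a layer, the pair is separated with probability at most $8\beta d(u,v)/(\theta\tau'(u))$. Finally, $4(3+8\beta/\theta)\le40\beta/\theta$. ∎

### A.7 Proof of Lemma 4.3

**The skeleton.** Distinct points $z,z'\in Z_Q$ satisfy $\varepsilon^2r(z,z')>\max\{\sigma(z),\sigma(z')\}$. So $Z_Q$ is $s$-radial about $o_Q$. Distinct parts of $Z$ are more than $s$ apart. The construction also gives
$$\tau(x)\le s\quad(x\in X),\qquad\tau(x)\le\sigma(x)/\varepsilon^2\quad(x\in Q^\circ).\tag{6}$$
By Theorem 3.4, $T_Z$ has diameter $O(D)$. Given $Z$, we have $\mathbb E\,d_{T_Z}(z,z')\le O(1/\delta)\,r(z,z')$ for all $z,z'\in Z$. For points in different parts this holds because $r(z,z')>\delta D$.

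**The diameter.** Each cell has diameter at most $\theta s\le D/4$, so the recursion terminates. The diameter of the output is at most $O(D)$ plus twice the largest diameter of the tree of a cell. By induction it is $O(D)$.

**The cost.** Condition on $Z$. If $u\in W$, then $r(u,z_W)\le2\tau(u)$, and the tree distance from $u$ to the node $z_W$ of $T_Z$ is $O(\tau(u))$. For $u\in W$ and $v\in W'\ne W$, feasibility of $d_Z$ gives
$$r(z_W,z_{W'})\le d_Z(u,v)+3(\tau(u)+\tau(v)).$$
The tree $T_Z$ is independent of the cells. Therefore
$$\mathbb E\big[d_T(u,v)\mathbf 1_{\text{separated}}\big]\le O(1/\delta)\big(d_Z(u,v)+\tau(u)+\tau(v)\big)\Pr[\text{separated}].$$
By Lemma 4.2 this is at most $C_0d_Z(u,v)$, where $C_0=O(\beta/(\theta\delta))$. Multiply by $w_{uv}$, sum, and average over $Z$. ∎

### A.8 Proof of Lemma 4.4

Call a pair $u,v$ *long* if $r(u,v)>\theta\min\{\tau(u),\tau(v)\}$. A long pair never lies in one cell. Give each pair the random length
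$$\lambda(u,v)=d_Z(u,v)+10\,r(u,v)\,\mathbf 1_{\text{long}} .$$
A *path* is any sequence $\pi=(x_0,\dots,x_k)$ in $X$, and $\lambda(\pi)$ is the sum of the lengths of its steps. By (6) and feasibility of $d_Z$, every path satisfies
$$\lambda(\pi)\ge r(x_0,x_k)-2\delta s.\tag{7}$$
We claim that every path satisfies
$$\mathbb E\,\lambda(\pi)\ge(1+\gamma)\big(r(x_0,x_k)-2s\big).\tag{8}$$
The claim makes the shortest-path pseudometric of the lengths $\mathbb E\lambda/(1+\gamma)$ feasible for $\Phi(X)$. Its value is at most $(\mathbb E\Phi'+10\,\mathbb EF)/(1+\gamma)$, which proves the lemma.

Suppose that $\pi$ violates (8) and has as few steps as possible. Paths with no steps satisfy (8).

**Step 1: $\pi$ is a long near-geodesic with short steps.** Suppose some step has RD $b>s$. It is always long. Apply (8) to the portions before and after it. This gives
$$\mathbb E\lambda(\pi)\ge(1+\gamma)\big(r(x_0,x_k)-b-4s\big)+10b,$$
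which implies (8). So every step has RD at most $s$.

For $i<j<l$, cut $\pi$ at $x_i,x_j,x_l$ and apply (8) to the four pieces. If $r(x_i,x_j)+r(x_j,x_l)\ge r(x_i,x_l)+6s$, the sum again implies (8). Hence
$$\langle x_i,x_l\rangle_{x_j}<3s\qquad(i<j<l).\tag{9}$$
Finally, if $r(x_0,x_k)\le22\ell_2=s/\gamma$, then (7) implies (8). So $r(x_0,x_k)>22\ell_2$.

**Step 2: a place where $\pi$ follows the current.** Put $y_0=x_0$. Let $y_{j+1}$ be the first vertex of $\pi$ after $y_j$ whose distance from $y_j$ is at least $\ell_2$. By Step 1, $y_0,\dots,y_{21}$ exist, and consecutive distances lie in $[\ell_2,\ell_2+s]$. With $f_j=r(o^*,y_j)$,
$$\langle y_{j-1},o^*\rangle_{y_j}+\langle y_{j+1},o^*\rangle_{y_j}\ge\ell_2+f_j-\tfrac12(f_{j-1}+f_{j+1}).$$
The sum of the right sides over $1\le j\le20$ telescopes to at least $20\ell_2-(\ell_2+s)\ge18\ell_2$. So there are $x=y_j$ and $y\in\{y_{j-1},y_{j+1}\}$ with
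$$\langle y,o^*\rangle_x\ge0.45\ell_2 .$$
Follow $\pi$ from $x$ in the direction away from $y$, up to the first vertex $x'$ with $r(x,x')\ge\ell_1$. Call this segment $\pi'$. It lies in $B(x,\ell_1+s)$, and it is part of the initial segment $\pi_0$ from $y_0$ to $y_{21}$. All these choices are deterministic.

**Step 3: a good root is chosen with probability at least $1/6$.** We always have $|O_Q|\le3$. Indeed, Fact 2.1(2) with base $q$, applied to four members and evaluated at $o^*$, would give $1.6\ell_2\le1.1\ell_2+0.3\ell_2$.

With probability at least $1/2$, the ball $B(x,3\ell_1)$ lies in one cluster $Q$. Then $\pi'\subseteq Q^\circ$ and $r(q,x)\le3\beta\ell_1=\ell_2/100$, so $y\in A_Q$. By maximality, some $o\in O_Q$ has $\langle y,o\rangle_q\ge0.1\ell_2$. (If $y\in O_Q$, take $o=y$.) With conditional probability at least $1/3$, this $o$ is the root $o_Q$.

Call this the *good event*. When it occurs, $\langle y,o\rangle_x\ge0.09\ell_2$ and $r(x,o)\le1.11\ell_2$. By Fact 2.1(3) and (9),
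$$\langle o,x'\rangle_x\le\frac{\langle y,x'\rangle_x\;r(x,o)}{\langle y,o\rangle_x}\le37s .$$
In terms of $H=r(o,\cdot)$, this says
$$H(x')-H(x)\ge r(x,x')-74s.\tag{10}$$

**Step 4: on the good event, $\pi'$ gains length.** Traverse $\pi'$ from $x'$ to $x$ and cut it into pieces as follows. At the current vertex $u$, choose a depth $a\in[\sigma(u)/2,\sigma(u)]$ at which $u$ does not descend. End the piece at the first later vertex $v$ with $r(u,v)\ge(1+\varepsilon^2/2)a$, and continue from $v$. If there is no such vertex, stop. In that case $r(u,x)\le2s$.

Consider one piece. By (6), $\tau(u)\le2a/\varepsilon^2$, so $\tau(u)+\tau(v)\le5r(u,v)/\varepsilon^2$. Since $\delta\le\varepsilon^4/40$,
$$d_Z(u,v)\ge(1-\varepsilon^2/8)\,r(u,v).$$
We show that the piece has $\lambda$-length at least $(1+\varepsilon^2/4)(H(u)-H(v))$.

- Suppose $r(u,v)\le(1+\varepsilon^2)a$. Since $u$ does not descend at depth $a$, we have $H(u)-H(v)<a$. Moreover, $d_Z(u,v)\ge(1-\varepsilon^2/8)(1+\varepsilon^2/2)a\ge(1+\varepsilon^2/4)a$.
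- Suppose $r(u,v)>(1+\varepsilon^2)a$. The last step $(v^-,v)$ has RD at least $r(u,v)-(1+\varepsilon^2/2)a$. This is at least $\varepsilon^2a/2$, and also at least $\varepsilon^2r(u,v)/4$. Since $\tau(v^-)\le4a/\varepsilon^2$, the step is long. The piece thus has length at least $(1-\varepsilon^2/8+10\varepsilon^2/4)\,r(u,v)$, and $r(u,v)\ge H(u)-H(v)$.

Sum over the pieces, and use (10) and $\varepsilon^2\ell_1/4=100s$. This gives
$$\lambda(\pi')\ge(1+\varepsilon^2/4)\big(r(x,x')-76s\big)\ge r(x,x')+20s .$$

**Step 5: contradiction.** On the good event, apply (7) to the two remaining portions of $\pi_0$. Otherwise apply it to all of $\pi_0$. We obtain
$$\mathbb E\lambda(\pi_0)\ge r(y_0,y_{21})+\tfrac{20}6s-4\delta s\ge r(y_0,y_{21})+s\ge(1+\gamma)\,r(y_0,y_{21}),$$
because $r(y_0,y_{21})\le22\ell_2$. The rest of $\pi$ has fewer steps than $\pi$, so it satisfies (8). Adding the two bounds proves (8) for $\pi$, a contradiction. ∎

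### A.9 Proof of Lemma 4.5

Fix $Z$ and the cells. Give each pair inside a cell $W$ its length in an optimal pseudometric for $\Phi(W)$. Give each separated pair the length $r(u,v)+\delta\tau(u)+\delta\tau(v)$.

Consider a path from $x$ to $y$. A maximal section inside a cell $W$, from $u$ to $v$, has length at least
$$r(u,v)-2\delta\operatorname{diam}W\ge r(u,v)-\delta\tau(u)-\delta\tau(v).$$
The steps between cells repay all these losses except those at $x$ and $y$. So the shortest-path pseudometric is feasible for $\Phi(X,\delta\tau)$, and
$$\Phi'\le\sum_W\Phi(W)+F+\delta\sum_{\text{separated}}w_{uv}\big(\tau(u)+\tau(v)\big).$$
By Lemma 4.2, the expectation of the last term given $Z$ is at most $\delta(40\beta/\theta)\Phi'=\gamma\Phi'/4$. ∎

### A.10 Proof of Theorem 4.6

Induct on $|X|$. For a singleton both sides vanish. Otherwise $\sum_W\operatorname{mass}(W)=\operatorname{mass}(X)-F$. By Lemma 4.3, the induction hypothesis and Lemma 4.5, the expected cost is at most
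$$
\begin{aligned}
&C_0\mathbb E\Phi'+11C_1\big(\operatorname{mass}(X)-\mathbb EF\big)-C_1\big((1-\gamma/4)\mathbb E\Phi'-\mathbb EF\big)\\
&\qquad=11C_1\operatorname{mass}(X)-C_1\big((1-\gamma/2)\mathbb E\Phi'+10\,\mathbb EF\big).
\end{aligned}
$$
Since $1-\gamma/2\ge1/(1+\gamma)$, Lemma 4.4 shows that the last bracket is at least $\Phi(X)$. ∎

### A.11 Proof of Theorem 1.1

We use Gupta's theorem [27]. Given a weighted tree $T$ and a set of its nodes, one can construct in polynomial time a weighted tree $T'$ on that set alone with $d_T\le d_{T'}\le8d_T$.

Apply it to the output of Embed$(\mathcal V)$, and then shorten each edge $xy$ to $r(x,y)$. The triangle inequality preserves $d_{T'}\ge r$. By Theorem 4.6, for all weights $w$ there is such a tree with
$$\sum w_{uv}\,d_{T'}(u,v)\le88C_1\sum w_{uv}\,r(u,v).$$
There are finitely many trees on $\mathcal V$, so the minimax theorem gives the required distribution.

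Now suppose the ratio of the edge weights is $n^{O(1)}$. Then so is the ratio of any two nonzero distances. Algorithm 1 has polynomially many levels, and Algorithm 3 makes fewer than $2n$ calls. The depths at which a vertex descends form a union of at most $n$ intervals, so $\sigma$ is easy to compute. By Markov's inequality and repetition, we find in expected polynomial time a tree satisfying the last inequality with $176C_1$ in place of $88C_1$. By the diameter bound, every stretch $d_{T'}(u,v)/r(u,v)$ is at most some $R=n^{O(1)}$.

Start with $p_{uv}=1$ for all pairs. In each of $J=\lceil R\ln n\rceil$ rounds, find a tree for the weights $p_{uv}/r(u,v)$, and multiply $p_{uv}$ by $1+\text{stretch}(u,v)/R$. The final sum of the $p_{uv}$ is at most $n^2e^{176C_1J/R}$. A pair with total stretch $\Sigma$ has $p_{uv}\ge2^{\Sigma/R}$. So every pair has average stretch $O(C_1)$, and the uniform distribution on these trees proves the theorem. ∎

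### A.12 Proof of Proposition 5.1

On the $n$-cycle, vertices at graph distance $k$ have RD $k(n-k)/n\ge k/2$.

(a) A tree on $\mathcal V$ has $n-1$ edges, each of length at least $1-1/n$. The tree paths of the cycle edges form a closed walk that crosses every tree edge at least twice. Their total length is therefore at least $2(n-1)(1-1/n)$, while the cycle edges have total RD $n-1$.

(b) In every tree that dominates the shortest-path metric of the cycle, some two adjacent cycle vertices are at distance $\Omega(n)$ [28]. Apply this to $2d_T$. Each tree can then have probability only $O(1/n)$.

(c) Every edge of the grid has RD between $1/4$ and $1$. In every spanning tree of the grid, the tree paths joining the ends of grid edges have $\Omega(\log n)$ edges on average [6]. ∎

### A.13 Proof of Corollary 6.1

(a) Let $b_{xy}$ be the loads of an optimal solution. Reroute each link $xy$ along its tree path. The load that tree routing puts on a tree edge is at most the sum of the $b_{xy}$ rerouted through it. Since $f$ is nondecreasing and subadditive, the cost is at most $\sum f(b_{xy})\,d_T(x,y)$. Take expectations. The tree does not depend on the demands, so the routing can be done online.

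(b) The depth-first tour of $S$ costs at most twice the length of the subtree spanning $S$. This is at most the $d_T$-length of an optimal tour, whose expectation is at most $C$ times the optimum.

(c) On a tree, the earthmover distance between distributions $\mu$ and $\nu$ equals $\sum_e r(e)\,|\mu(S_e)-\nu(S_e)|$, where $S_e$ is one side of the edge $e$. Its expectation over $T$ is the $\ell_1$ distance between linear images of $\mu$ and $\nu$. This expectation is at least the earthmover distance for $r$, because $d_T\ge r$. It is at most $C$ times that distance, as one sees by using a transport plan that is optimal for $r$.

(d) Foster's theorem [10] states that $\sum_{uv\in\mathcal E}c_{uv}\,r(u,v)=n-1$. Average over $T$. ∎
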